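# Finite-Sample Training Data Identification with Optimal Power Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who lists documents as training data of a model needs a bound on the false identification rate (FIR) of the list. Liu, Zeng, Huang and Wei give an asymptotic bound for conformal p-values rescaled by a jackknife boundary estimator. We obtain a finite-sample bound while keeping the bias correction. Our estimator ranks the calibration scores among the test scores, which makes its mean exactly computable. It controls the FIR for every calibration size $n$ and test size $m$, given a bound on the curvature at the boundary. Without smoothness, its FIR exceeds the target by a factor of at most $4/3+o(1)$. Its power loss is $O(N^{-2/3})$, where $N=\min(n,m)$. We prove that this rate is optimal, and that every procedure valid without a curvature bound, including min-Storey, can lose order $N^{-1/2}$. When $r$ confirmed members are available, a second estimator controls the FIR under exchangeability alone and comes within $O(1/\min(n,m,r))$ of the oracle's power.

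## 1 Introduction

Copyright disputes and benchmark audits call for a list of items that a model was trained on. Such a list is useful as evidence only if few of its entries are wrong, at the sample sizes of the audit.

Liu et al. (2025) address this with Provable Training Data Identification (PTDI). PTDI computes conformal p-values from known non-members, rescales them by a Jackknife-corrected Beta boundary (JKBB) estimate of the non-member proportion, and applies the Benjamini–Hochberg (BH) procedure. Their main theorem (Theorem 3.1) states that $\limsup_{m\to\infty}\mathrm{FIR}\le\alpha$. Its proof uses a twice differentiable p-value density.

Finite-sample control with conformal p-values is known for the Storey and quantile estimators (Bates et al., 2023; Marandon et al., 2024). It is also known for the min-Storey estimators of Gao and Roquain (2026), which are asymptotically optimal in a broad class of adaptive BH procedures. These results do not cover the negative weights that a jackknife needs. Nor do they use confirmed members, for which Liu et al. again give only an asymptotic guarantee (their Theorem 5.2).

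We give finite-sample versions of both guarantees by changing the estimators. Our contributions are:

1. **Finite-sample control with a jackknife** (Theorem 2). One inequality gives exact control under a curvature bound, a distribution-free bound near $4\alpha/3$, and the asymptotic guarantee of Liu et al. without differentiability. The worst-case FIR of PTDI, in contrast, tends to one (Proposition 1).
2. **Optimal power loss** (Theorems 3 and 4). Our method loses $O(N^{-2/3})$, and no equally valid method does better. The finite-sample procedures above lose at least order $N^{-1/2}$ on a smooth example.
3. **Oracle power from confirmed members** (Theorem 5). A closed-form estimator controls the FIR for all sample sizes and score distributions. It removes the constant power gap that boundary estimators leave when members also occur among the largest scores.

## 2 Background

**Training data detection.** Each item has a detection score, and small scores suggest membership. We observe scores $T_1,\dots,T_n$ of known non-members and scores $T_{n+1},\dots,T_{n+m}$ of candidates. Candidate $j$ has a hidden label $M_j$, equal to $1$ for a member. For a selected set $\mathcal S\subseteq[m]$,
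$$
\mathrm{FIR}=\mathbb E\left[\frac{\#\{j\in\mathcal S:M_j=0\}}{|\mathcal S|\vee1}\right].
$$

**Scaled BH.** The conformal p-values are
$$
p_j=\frac{1+\#\{i\le n:T_i\le T_{n+j}\}}{n+1}.
$$
For a multiplier $\theta\ge0$ and an eligible set $E\subseteq[m]$, let $\mathrm{BH}(\theta,E)$ be the largest $\mathcal S\subseteq E$ such that $p_j\le\alpha\theta|\mathcal S|/m$ for all $j\in\mathcal S$. Such sets are closed under unions, so a largest one exists. It grows when $\theta$ or $E$ grows, or when p-values decrease.

**PTDI.** Put $K_b(t)=(1+1/b)t^{1/b}$. The JKBB estimate of the non-member proportion is
$$
\hat f_{\rm jk}=\frac1m\sum_{j=1}^m\frac{\gamma K_b(p_j)-K_{\gamma b}(p_j)}{\gamma-1}.
$$
PTDI runs BH on the values $\hat f_{\rm jk}\,p_j$. It thus returns $\mathrm{BH}(1/\hat f_{\rm jk},[m])$ if $\hat f_{\rm jk}>0$, and all candidates otherwise. Members that fall where the kernel is negative can break it.

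**Proposition 1.** *Fix $\gamma>1$ and a non-member proportion $\pi_0\in(0,1)$. Let $m\to\infty$, with deterministic bandwidths $b\to0$ and $nb\to\infty$. There are member score distributions, depending on $b$, along which the FIR of PTDI tends to $\pi_0$.*

This does not contradict an asymptotic guarantee for a fixed distribution, but it explains why we change the estimator. All proofs are in the Appendix.

## 3 Proposed method

### 3.1 Problem formulation

Except in Theorem 5(a), we use the following i.i.d. model. Calibration scores have law $F_0$. Independently, each candidate is a non-member with probability $\pi_0>0$ and a member with probability $\pi_1=1-\pi_0$, and its score has law $F_0$ or $F_1$ accordingly. Both laws are continuous, which random tie-breaking ensures.

Let $G=\pi_0F_0+\pi_1F_1$, and let $U=G(T)$ be the *quantile* of a score. Define the **non-member profile** and its integral by
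$$
\eta(u)=\Pr(M=0\mid U=u)\in[0,1],\qquad \Lambda(t)=\int_0^t\eta(u)\,du .
$$
Test quantiles are uniform, and non-member quantiles have density $\eta/\pi_0$. Our smoothness condition is that, for some $d\in\mathbb R$,
$$
|\eta(1-y)-\eta(1)-dy|\le Ly^2\quad\text{for all }y\in[0,1].\tag{$S_L$}
$$

Let $f_{\rm test}$ be the density of the population p-value $p=F_0(T)$, the function that JKBB estimates at $1$. Then $\eta(U)=\pi_0/f_{\rm test}(p)$ and $f_{\rm test}\ge\pi_0$. So if $f_{\rm test}$ is $C^2$ near $1$, as Liu et al. assume, then $\eta$ is $C^2$ near $1$ and $(S_L)$ holds for some finite $L$. The multiplier that PTDI aims at is $1/f_{\rm test}(1)=\eta(1)/\pi_0$.

### 3.2 The reversed-rank jackknife estimator

The number $\eta(1)/\pi_0$ is the boundary density of the *calibration* quantiles. We can therefore estimate it linearly, without taking a reciprocal.

Let $T_{[1]}>\dots>T_{[m]}$ be the ordered test scores, with $T_{[0]}=\infty$. Let $C_i$ be the number of calibration scores in $(T_{[i]},T_{[i-1]})$. For a window size $2\le k<m$, put
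$$
\omega_i=\frac{2(2k+1-3i)}{k(k-1)}\quad(1\le i\le k),\qquad \omega_{k+1}=0 .
$$
These weights discretize the kernel $4-6y=3\cdot2(1-y)-2\cdot1$, a jackknife combination of two Beta densities. They satisfy
$$
\sum_i\omega_i=1,\qquad\sum_i i\,\omega_i=0.\tag{1}
$$
Two deterministic quantities account for variance and for residual bias:
$$
v=\frac m{n+1}\sum_i\omega_i^2+\Big(\sum_i\sqrt i\,|\omega_i-\omega_{i+1}|\Big)^2,
\qquad
\varepsilon_L=L\sum_i\frac{|\omega_i|\,i(i+1)}{(m+1)(m+2)} .
$$

> **Algorithm 1.** Input: level $\alpha$, window size $k$, bias allowance $\varepsilon\ge0$.
>
> 1. Compute the p-values $p_j$ and the counts $C_1,\dots,C_k$.
> 2. Set $\displaystyle\hat\theta=\frac{1}{1+\varepsilon+v/4}\Big(\frac m{n+1}\sum_{i=1}^k\omega_iC_i\Big)_+$.
> 3. Let $E$ contain all candidates except the $k$ with the largest scores.
> 4. Return $\mathrm{BH}(\hat\theta,E)$.

Write $\eta_{i,m}=\mathbb E\,\eta(1-B)$ with $B\sim\mathrm{Beta}(i,m+1-i)$. This is the probability that the candidate with the $i$-th largest score is a non-member.

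**Theorem 2.** *For all $n\ge1$, $2\le k<m$, $\varepsilon\ge0$ and every distribution, Algorithm 1 satisfies*
$$
\mathrm{FIR}\le\alpha\,\frac{\max\{1,\sum_i\omega_i\eta_{i,m}\}+v/4}{1+\varepsilon+v/4}.\tag{2}
$$
*In particular:*

*(a) If $(S_L)$ holds and $\varepsilon\ge\varepsilon_L$, then $\mathrm{FIR}\le\alpha$.*

*(b) For every distribution, $\mathrm{FIR}\le\big(\frac43+\frac{2}{3(k-1)}\big)\alpha$.*

*(c) If $\eta$ has a left limit at $1$ and $k/m\to0$, then $\limsup_{m\to\infty}\mathrm{FIR}\le\alpha$, for any sequence of calibration sizes.*

Parts (b) and (c) hold with $\varepsilon=0$ and need no knowledge of $L$. Part (c) is the conclusion of Liu et al. under a weaker hypothesis. Part (b) reflects the bound $0\le\eta\le1$: members can raise the FIR only in proportion to the total negative weight.

## 4 Power guarantees

Let $\mathrm{Power}=\mathbb E\,\#\{j\in\mathcal S:M_j=1\}/(m\pi_1)$. Liu et al. divide by the realized number of members instead, which gives the same limits.

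For $\beta\in(0,1)$, define
$$
x_\beta=\sup\{t\le1:\Lambda(t)\le\beta t\},\qquad \mathcal P(\beta)=\frac{x_\beta-\Lambda(x_\beta)}{\pi_1}.
$$
This is the power of the largest score threshold whose population false identification proportion is at most $\beta$. The population version of BH with multiplier $\theta$ has power $\mathcal P(\alpha\pi_0\theta)$. Hence PTDI aims at $\mathcal P(\alpha\eta(1))$, and an oracle that knows $\pi_0$ aims at $\mathcal P(\alpha)$.

We call $\beta$ **regular** if $0<x_\beta<1$, the profile is Lipschitz near $x_\beta$, and $\beta<\eta(x_\beta)<1$. Below, $c$ and $C$ denote positive constants that do not depend on the sample sizes.

**Theorem 3.** *Suppose that $(S_L)$ holds and $\alpha\eta(1)$ is regular. Take $k=\lceil mN^{-1/3}\rceil$ and $\varepsilon\le1$. Then $\varepsilon_L=O(N^{-2/3})$, and for large $N$ Algorithm 1 satisfies*
$$
\mathrm{Power}\ge\mathcal P(\alpha\eta(1))-C(N^{-2/3}+\varepsilon).
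$$

With $\varepsilon=\varepsilon_L$ we get exact control and loss $O(N^{-2/3})$ together. The window is narrower than the $m^{-1/5}$ bandwidth of JKBB, because expected power pays for the bias itself rather than its square.

The next result applies to all selection rules based on the scores, including randomized ones.

**Theorem 4.** *Let $\alpha<1/2$, and let $P$ be the model with uniform test scores and $\eta(u)=u$. For large $N$, the following hold.*

*(a) A procedure with $\mathrm{FIR}\le\alpha$ under $(S_L)$ for every finite $L$ has $\mathrm{Power}\le\mathcal P(\alpha)-cN^{-1/2}$ under $P$.*

*(b) A procedure with $\mathrm{FIR}\le\alpha$ under $(S_3)$ has $\mathrm{Power}\le\mathcal P(\alpha)-cN^{-2/3}$ under $P$.*

The model $P$ satisfies $(S_0)$ and $\eta(1)=1$, and $\alpha$ is regular with $x_\alpha=2\alpha$. By (b), the rate in Theorem 3 is optimal for every $L\ge3$. By (a), Algorithm 1 is eventually more powerful under $P$ than any distribution-free procedure, however that procedure is tuned. Part (a) also shows that exact control at this rate is impossible without a bound on $L$.

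## 5 Discussion

**Using confirmed members.** If $\eta(1)<1$, boundary estimation leaves a constant gap. For $\eta(u)=u/2$ and $\alpha=0.1$, the target $\mathcal P(\alpha\eta(1))$ is about $0.25$, while $\mathcal P(\alpha)=0.48$.

Suppose that we also have the scores of $r\ge0$ confirmed members. The ratio of $r$ to $n$ need not be related to $\pi_0$. Let $\phi:\mathbb R\to[0,1]$ be nondecreasing, and put
$$
\hat\mu_0=\frac{\sum_{\text{known non-members}}\phi(T)}{n+1},\qquad
\hat\mu_1=\frac{\sum_{\text{known members}}\phi(T)}{r+1},\qquad
\hat g=\frac{\sum_{\text{candidates}}\phi(T)}{m}.
$$
Let $s=1/m$ if $r=0$, and $s=1/m+1/(1+\min(n,r))$ otherwise. Define
$$
\hat\theta_{\rm mem}=\frac{2(\hat\mu_0-\hat\mu_1)_+}{\hat g-\hat\mu_1+s+\sqrt{(\hat g-\hat\mu_1+s)^2+4s\hat\mu_1}} .\tag{3}
$$
This is the moment ratio $(\hat\mu_0-\hat\mu_1)/(\hat g-\hat\mu_1)$ with a smoothed, strictly positive denominator. For $r=0$ it equals $\hat\mu_0/(\hat g+1/m)$, a boundary estimator with nonnegative kernel $\phi$.

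**Theorem 5.** *Let $\mathcal S=\mathrm{BH}(\hat\theta_{\rm mem},[m])$.*

*(a) Suppose that, given the labels, the joint law of the scores is invariant under permutations of the non-members. If $r\ge1$, suppose the same for permutations of the members. Then $\mathrm{FIR}\le\alpha$ for all $n,m\ge1$ and $r\ge0$. Ties are allowed, and $\phi$ may depend on the unordered collection of all $n+m+r$ scores.*

*(b) In the i.i.d. model, let the confirmed members be an independent sample from $F_1$, and put $N'=\min(n,m,r)$. Suppose that $\alpha$ is regular and that $\phi$ is fixed with $\int\phi\,dF_0>\int\phi\,dF_1$. Then $\mathrm{Power}\ge\mathcal P(\alpha)-C/\sqrt{N'}$. If $\phi$ is also constant on the scores with quantile near $x_\alpha$, then*
$$
\mathrm{Power}\ge\mathcal P(\alpha)-C/N' .
$$

*(c) Let $2\alpha<a<1$, and consider uniform test scores with $\eta(u)=au$. In this model, every procedure that controls the FIR in all i.i.d. models has $\mathrm{Power}\le\mathcal P(\alpha)-c/(r+1)+C/m$, whatever $n$ is.*

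Part (a) needs no separation between members and non-members. The extra condition in (b) holds for an indicator that jumps at any quantile other than $x_\alpha$. By (c), the rate $1/N'$ is optimal when $r\le n$ and $r/m$ is small, that is, when confirmed members are scarce.

## 6 Related work

**Training data identification.** The set-level formulation and the two estimation strategies that we modify are due to Liu et al. (2025). JKBB builds on Chen (1999) and Schucany and Sommers (1977). Niu, Ge and Huang (2026) obtain finite-sample control for document audits using BH without rescaling.

**Adaptive false discovery rate control.** The FIR is the false discovery rate of Benjamini and Hochberg (1995). Lemma A.1 below is a version of the conformal leave-one-out bounds of Marandon et al. (2024) and Gao and Roquain (2026), which descend from Benjamini et al. (2006) and Blanchard and Roquain (2009). With constant weights, our reversed-rank estimator would be essentially the conformal quantile estimator. Excluding the estimation window from selection, and the use of reverse martingales, go back to Storey et al. (2004).

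For independent p-values, Neuvial (2013) studies higher-order kernels asymptotically, and Döhler and Meah (2023) prove finite-sample control for nonnegative monotone kernels. The case $r=0$ of Theorem 5(a) is a conformal analogue of the latter. Our proof is related to the compound e-value view of Ignatiadis et al. (2026), but our weights can be negative.

**Estimating the data usage proportion.** The moment ratio is standard in prevalence estimation (Vaz et al., 2019). Jin and Candès (2023) use labelled calibration data with the same class proportions as the test set. Choi (2026) quantifies how that guarantee fails when the proportions differ. Theorem 5 allows arbitrary proportions.

**Lower bounds.** We combine a Lagrangian argument, as in Heller and Rosset (2021), with the Hammersley–Chapman–Robbins inequality. Derumigny and Schmidt-Hieber (2023) use such inequalities to prove bias–variance trade-offs.

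## 7 Conclusion

Bias correction is compatible with finite-sample FIR control. A curvature bound gives the optimal power loss $N^{-2/3}$, and a small sample of $r$ confirmed members gives oracle power up to order $1/r$.

**Limitations and further work.** Exact control in Theorem 2 requires a bound on $L$. Theorem 5 requires the confirmed members to be representative of the members under test. The power bounds concern regular levels and a fixed score. We have not optimized constants or run experiments, so we make no claim of a power gain on small benchmarks.

## Appendix A: Proofs

In the i.i.d. model, replacing scores by quantiles preserves their order almost surely, so we work with quantiles.

### A.1 Auxiliary lemmas

Fix the labels and a candidate $j$. Its **pool** consists of its own score and the calibration scores of its class, sorted as $z_1\le z_2\le\cdots$. In **configuration** $\ell$, candidate $j$ receives $z_\ell$ and the calibration set receives the rest of the pool. All our statistics are symmetric within each calibration set. By exchangeability, their conditional expectations given the pool and all other scores are averages over $\ell$.

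**Lemma A.1.** *Let $j$ be a non-member and $\mathcal S=\mathrm{BH}(\hat\theta,E)$. Suppose that, over the configurations with $j\in E$, the set $E$ is constant and $\hat\theta(\ell)$ is nonincreasing and at most $\bar\theta$, where $\bar\theta\ge0$. Then the average over $\ell$ of $\mathbf 1\{j\in\mathcal S\}/(|\mathcal S|\vee1)$ is at most $\alpha\bar\theta/m$.*

*Proof.* As $\ell$ increases, the score of $j$ rises and the calibration scores fall. So every p-value is nondecreasing in $\ell$, and $|\mathcal S(\ell)|$ is nonincreasing over the configurations with $j\in E$. Also $p_j(\ell)\ge\ell/(n+1)$.

If $j$ is never selected, the claim is trivial. Otherwise let $\ell^*$ be the last configuration that selects it. The average is at most
$$
\frac{\ell^*}{(n+1)|\mathcal S(\ell^*)|}\le\frac{p_j(\ell^*)}{|\mathcal S(\ell^*)|}\le\frac{\alpha\bar\theta}m.\qquad\square
$$

**Lemma A.2.** *Form the counts $C_i$ from $n'$ non-members and $m'\ge k$ independent candidates, and let $A=\pi_0\frac{m'+1}{n'}\sum_i\omega_iC_i$. Then*
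$$
\mathbb EA=\sum_i\omega_i\eta_{i,m'+1},\qquad
\operatorname{Var}A\le\frac{m'+1}{n'}\sum_i\omega_i^2+\Big(\sum_i\sqrt i\,|\omega_i-\omega_{i+1}|\Big)^2 .
$$

*Proof.* Let $U_{[i]}$ be the $i$-th largest test quantile, with $U_{[0]}=1$, and let $W_i=\Lambda(U_{[i-1]})-\Lambda(U_{[i]})$. Given the test sample, each non-member falls in gap $i$ with probability $W_i/\pi_0$. A point $u$ lies in gap $i$ when exactly $i-1$ candidates exceed it, so
$$
\mathbb EW_i=\int_0^1\eta(u)\binom{m'}{i-1}(1-u)^{i-1}u^{m'-i+1}\,du=\frac{\eta_{i,m'+1}}{m'+1}.
$$
This gives the mean.

The conditional variance of $A$ is at most $\pi_0\frac{(m'+1)^2}{n'}\sum_i\omega_i^2W_i$. Its expectation is at most the first term of the bound. The conditional mean is
$$
(m'+1)\sum_i(\omega_i-\omega_{i+1})\{\Lambda(1)-\Lambda(U_{[i]})\}.
$$
Since $\Lambda$ is 1-Lipschitz, $\operatorname{Var}\Lambda(U_{[i]})\le\operatorname{Var}U_{[i]}\le i/(m'+1)^2$. Minkowski's inequality then bounds the variance of the conditional mean by the second term. $\square$

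**Lemma A.3.** *Let $\beta$ be regular, $\theta_*=\beta/(\alpha\pi_0)$, and $0<t_0<x_\beta<t_1<1$. Let $\tilde\theta\ge0$ be a function of the data that is unchanged when quantiles lying in $[t_0,t_1]$ are moved within that interval. Let $E$ be the set of candidates with quantile at most $t_1$. Then $\mathrm{BH}(\tilde\theta,E)$ satisfies*
$$
\mathrm{Power}\ge\mathcal P(\beta)-C\big\{(\theta_*-\mathbb E\tilde\theta)_++\mathbb E(\tilde\theta-\theta_*)^2+1/N\big\}.
$$
*Without the invariance assumption, this holds with $N^{-1/2}$ in place of $1/N$.*

*Proof.* Write $x=x_\beta$, so that $\Lambda(x)=\beta x$. Shrink $[t_0,t_1]$ so that $\eta$ is Lipschitz there, with $\beta+\kappa\le\eta\le1-\kappa$ for some $\kappa>0$. Fix $t_-\in(t_0,x)$.

Let $n\hat H_0(t)$, $m\hat H_1(t)$ and $m\hat H_2(t)$ count the calibration non-members, test non-members and test members with quantile strictly below $t$. The means of these three functions $\hat H_l$ are $H_0=\Lambda/\pi_0$, $H_1=\Lambda$ and $H_2(t)=t-\Lambda(t)$. Put $e_l=\hat H_l-H_l$ and
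$$
\Delta=|\tilde\theta-\theta_*|+\sum_l\|e_l\|_\infty+n^{-1/2}.
$$
The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\mathbb E\|e_l\|_\infty^2\le1/N$.

*Step 1: a selected threshold.* Define the left-continuous step function
$$
Z(t)=\alpha\tilde\theta\,(\hat H_1+\hat H_2)(t)-\frac{1+n\hat H_0(t)}{n+1}.
$$
If $Z(t)\ge0$ and $t\le t_1$, then all candidates below $t$ are selected. Let $\tau$ be the largest $t\in[t_-,t_1]$ with $Z(t)\ge0$, or $t_-$ if there is none. With $z(t)=(\beta t-\Lambda(t))/\pi_0$, we have, uniformly in $t$,
$$
Z(t)=z(t)+\alpha t(\tilde\theta-\theta_*)+\alpha\theta_*(e_1+e_2)(t)-e_0(t)+O(\Delta^2).
$$
Here $z(x)=0$, and $z'\le-\kappa$ on $[t_0,t_1]$.

*Step 2: expansion.* Suppose that $\Delta$ is below a small enough constant. Then $Z(t_-)>0>Z(t_1)$. Downward jumps of $Z$ have size $1/(n+1)$, so $0\le Z(\tau)\le1/(n+1)$. It follows that $|\tau-x|=O(\Delta)$, and then that
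$$
|z'(x)|(\tau-x)=\alpha x(\tilde\theta-\theta_*)+\alpha\theta_*(e_1+e_2)(\tau)-e_0(\tau)+O(\Delta^2).
$$
Moreover, $\hat H_2(\tau)=H_2(x)+(1-\eta(x))(\tau-x)+e_2(\tau)+O(\Delta^2)$. Hence, for some $c>0$ and real constants $c_0,c_1,c_2$,
$$
\frac{\#\{j\in\mathcal S:M_j=1\}}m\ge\pi_1\mathcal P(\beta)+c(\tilde\theta-\theta_*)+\sum_lc_le_l(\tau)-C\Delta^2.\tag{4}
$$
If $\Delta$ exceeds the small constant, both (4) and $|\tau-x|\le C\Delta$ hold trivially after enlarging $C$. Taking expectations and using $\mathbb E|e_l(\tau)|\le N^{-1/2}$ proves the last claim of the lemma.

*Step 3: optional stopping.* It remains to show that $\mathbb Ee_l(\tau)=O(\mathbb E\Delta^2)$ under the invariance assumption. Let $\mathcal F_t$ reveal all labels, all quantiles outside $[t_0,t)$, and which points lie inside. This is a filtration as $t$ decreases from $t_1$ to $t_-$. By invariance, $\tilde\theta$ is $\mathcal F_{t_1}$-measurable, so $\tau$ is a stopping time.

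Given $\mathcal F_t$, the hidden points are independent draws from their class laws restricted to $[t_0,t)$. Therefore
$$
R_t=\frac{\hat H_l(t)-\hat H_l(t_0)}{H_l(t)-H_l(t_0)}-1
$$
is a bounded mean-zero martingale, right-continuous in reversed time, with $|R_t|\le C\Delta$. Thus $\mathbb ER_\tau=0$. Since $e_l(\tau)=e_l(t_0)+\{H_l(\tau)-H_l(t_0)\}R_\tau$, we obtain
$$
\mathbb Ee_l(\tau)=\mathbb E\big[\{H_l(\tau)-H_l(x)\}R_\tau\big]=O(\mathbb E\Delta^2).\qquad\square
$$

**Lemma A.4.** *Let $2\alpha<a\le1$, and let $P$ have uniform test scores and $\eta(u)=au$. Let $P'$ be a model with $P'(M=0\mid T=u)=w(u)\eta(u)$, where $1\le w\le1+\delta\le2$ and $w=1+\delta$ on $[0,1-h]$. Let $\chi^2$ be the chi-square divergence of the law of the observed data under $P'$ from that under $P$.*

*There are constants $C_0,C$, depending only on $\alpha$ and $a$, with the following property. If a procedure has $\mathrm{FIR}\le\alpha$ under both models, then $\xi=\pi_1\{\mathcal P(\alpha)-\mathrm{Power}\}+C_0/m$, computed under $P$, is positive and*
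$$
\delta\le C\Big\{\xi+\delta h+\sqrt{(\xi+\delta^2)\chi^2}\Big\}.\tag{5}
$$

*Proof.* Let $U_1,\dots,U_m$ be the test scores. Put $X=|\mathcal S|/m$ and $Y=\sum_{j\in\mathcal S}\eta(U_j)/(|\mathcal S|\vee1)$. Conditioning on the data and any randomization shows that, under $P$,
$$
\mathrm{FIR}=\mathbb EY,\qquad\pi_1\mathrm{Power}=\mathbb E[X(1-Y)].
$$
Also $x:=x_\alpha=2\alpha/a$ and $\pi_1\mathcal P(\alpha)=x(1-\alpha)$.

*Step 1: high power forces $Y$ to be near $\alpha$.* Let $e$ be the empirical distribution function of the $U_j$ minus the identity. Put $\bar e(t)=t^{-1}\int_0^te$, with $\bar e(0)=0$. For every $t\in[0,1]$,
$$
\frac1m\sum_{j\in\mathcal S}U_j\ge tX-\frac1m\sum_{j=1}^m(t-U_j)_+=tX-\frac{t^2}2-t\bar e(t).
$$
Taking $t=X$ gives
$$
Y=\frac{aX}2-a\bar e(X)+\zeta,\qquad0\le\zeta\le2.\tag{6}
$$
Let $\lambda=2(1-2\alpha)/a>0$. Substituting (6) and completing the square,
$$
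X(1-Y)+\lambda(\alpha-Y)=x(1-\alpha)-\frac a2(X-x)^2+a(X+\lambda)\bar e(X)-(X+\lambda)\zeta .
$$
We have $|\bar e|\le\|e\|_\infty$ and $|\bar e(X)-\bar e(x)|\le2\|e\|_\infty|X-x|/x$. So the third term on the right is at most
$$
a(x+\lambda)\bar e(x)+\frac a4(X-x)^2+C\|e\|_\infty^2.
$$
Now $\mathbb E\bar e(x)=0$ and $\mathbb E\|e\|_\infty^2\le1/m$. For large enough $C_0$, taking expectations gives
$$
\lambda(\alpha-\mathbb EY)+\frac a4\mathbb E(X-x)^2+\lambda\mathbb E\zeta+\frac1m\le\xi .
$$
Every term on the left is nonnegative. Together with (6) and $ax/2=\alpha$, this yields
$$
\mathbb EY\ge\alpha-C\xi,\qquad\mathbb E(Y-\alpha)^2\le C\xi,\qquad P(X<x/2)\le C\xi .
$$

*Step 2: change of measure.* Define $Y'$ like $Y$, with $w\eta$ in place of $\eta$. Validity under $P'$ means $\mathbb E_{P'}Y'\le\alpha$. Let $J$ be the fraction of $\mathcal S$ with score above $1-h$. Then
$$
Y+\delta(Y-J)\le Y',\qquad 0\le Y'-Y\le\delta,\qquad \mathbb E_PJ\le P(X<x/2)+2h/x.
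$$
Hence $\mathbb E_PY'\ge\alpha+\alpha\delta-C(\xi+\delta h)$ and $\operatorname{Var}_PY'\le C(\xi+\delta^2)$. By Cauchy–Schwarz, $\mathbb E_PY'-\mathbb E_{P'}Y'\le\sqrt{\chi^2\operatorname{Var}_PY'}$, which gives (5). $\square$

### A.2 Proof of Proposition 1

Let non-member scores be uniform on $[0,1]$, and let $K=(\gamma K_b-K_{\gamma b})/(\gamma-1)$. The functions $bK$ are uniformly bounded, and locally uniformly in $y\ge0$,
$$
bK(1-by)\to\psi(y)=\frac{\gamma e^{-y}-\gamma^{-1}e^{-y/\gamma}}{\gamma-1}.
$$
Choose $y_0>0$ with $\psi<0$ on $[y_0,y_0+1]$. For members, let $(1-T)/b$ be uniform on this interval.

Given a candidate's score $T$, the variable $(n+1)(1-p_j)$ is $\mathrm{Binomial}(n,1-T)$. Since $nb\to\infty$, for a member we get $bK(p_j)-\psi((1-T)/b)\to0$ in $L^1$. For a non-member, $p_j$ is uniform on its grid, so $\mathbb E|bK(p_j)|=O(b+1/n)$.

By the law of large numbers, $b\hat f_{\rm jk}\to\pi_1\int_{y_0}^{y_0+1}\psi<0$ in probability. With probability tending to one, PTDI therefore selects all candidates, and its FIR tends to $\pi_0$. $\square$

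### A.3 Proof of Theorem 2

Condition on $M_j=0$. Let $A$ be the statistic of Lemma A.2 formed from the pool of $j$ and the other candidates, so $n'=n+1$ and $m'=m-1$. Then $\mathbb EA=\sum_i\omega_i\eta_{i,m}$ and $\operatorname{Var}A\le v$.

Candidate $j$ is eligible exactly when its score is below the $k$-th largest score of the other candidates. In all such configurations the set $E$ is the same, and the score of $j$ lies in none of the top $k$ gaps. Hence in all of them
$$
\hat\theta=\frac{A_+}{\pi_0(1+\varepsilon+v/4)}.
$$
Apply Lemma A.1, multiply by $\Pr(M_j=0)=\pi_0$, and sum over $j$. This gives
$$
\mathrm{FIR}\le\frac{\alpha\,\mathbb EA_+}{1+\varepsilon+v/4}.
$$
Put $\nu=\max\{1,\mathbb EA\}$. Since $t\mapsto t+\sqrt{t^2+v}$ is increasing,
$$
\mathbb EA_+=\frac{\mathbb EA+\mathbb E|A|}2\le\frac{\nu+\sqrt{\nu^2+v}}2\le\nu+\frac v4 .
$$
This proves (2).

(a) The $\mathrm{Beta}(i,m+1-i)$ law has mean $i/(m+1)$ and second moment $i(i+1)/\{(m+1)(m+2)\}$. By $(S_L)$ and (1),
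$$
\Big|\sum_i\omega_i\eta_{i,m}-\eta(1)\Big|\le\varepsilon_L.\tag{7}
$$
As $\eta(1)\le1$, we get $\nu\le1+\varepsilon$.

(b) Since $0\le\eta\le1$, we have $\mathrm{FIR}\le\alpha\nu\le\alpha\{1+\sum_i(\omega_i)_-\}$. The positive values of $3i-2k-1$ are $k-1,k-4,\dots$. If there are $q$ of them, their sum is $q(k+\frac12)-\frac32q^2\le(k+\frac12)^2/6$. The sum is an integer, so it is at most $k(k+1)/6$. Therefore
$$
\sum_i(\omega_i)_-\le\frac{k+1}{3(k-1)}=\frac13+\frac2{3(k-1)}.
$$
This also shows that $\sum_i|\omega_i|\le3$.

(c) When $k/m\to0$, the $k$-th largest test quantile tends to $1$ in probability. So $\max_{i\le k}|\eta_{i,m}-\eta(1-)|\to0$. With $\sum_i|\omega_i|\le3$ and (1), this gives $\nu\to1$. $\square$

### A.4 Proof of Theorem 3

Direct summation gives
$$
\sum_i\omega_i^2=\frac{2(2k+1)}{k(k-1)}\le\frac{10}k,\qquad\sum_i|\omega_i-\omega_{i+1}|=\frac8k.
$$
Thus $v\le(10m/n+64)/k=O(N^{-2/3})$ and $\varepsilon_L=O(k^2/m^2)=O(N^{-2/3})$.

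Apply Lemma A.2 with $(n',m')=(n,m)$, and (7) with $m+1$ in place of $m$. The resulting $A$ has mean $\eta(1)+O(N^{-2/3})$ and variance $O(N^{-2/3})$. Moreover,
$$
\hat\theta=\frac{mn}{(m+1)(n+1)}\cdot\frac{A_+}{\pi_0(1+\varepsilon+v/4)}.
$$
Let $\theta_*=\eta(1)/\pi_0$. Taking the positive part raises $A$ and does not move it away from $\eta(1)$. So $(\theta_*-\mathbb E\hat\theta)_+$ and $\mathbb E(\hat\theta-\theta_*)^2$ are both $O(N^{-2/3}+\varepsilon)$.

Fix $0<t_0<x_{\alpha\eta(1)}<t_1<1$, and let $\Omega=\{U_{[k]}>t_1\}$. Since $k/m\to0$, Chebyshev's inequality gives $\Pr(\Omega^c)=O(1/m)$. Set $\tilde\theta=\hat\theta$ on $\Omega$ and $\tilde\theta=\theta_*$ elsewhere. This function has the invariance required in Lemma A.3, and by Cauchy–Schwarz it obeys the same two bounds as $\hat\theta$.

On $\Omega$, the output of Algorithm 1 contains the set in Lemma A.3. The event $\Omega^c$ costs $O(1/m)$ in power, so the lemma completes the proof. $\square$

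### A.5 Proof of Theorem 4

We use Lemma A.4 with $a=1$. Write $y=1-u$, and for $2\delta\le h\le1/2$ let
$$
w(u)=1+\delta\{1-(1-y/h)_+^2\}.
$$
Then $w-1\le2\delta y/h\le y$, so $w(u)u\le(1+y)(1-y)\le1$. We choose $P'$ so that only the smaller sample changes its law.

- If $n\le m$, keep the test scores uniform and set $P'(M=0\mid T=u)=w(u)u$. The new non-member law has density $w/\int w\,dF_0$ with respect to $F_0$. Since $F_0$ has density $2u$, the divergence per observation is at most $2\delta^2h$.
- If $m<n$, give the test scores the density $1/(Qw)$, where $Q=\int_0^1 1/w$, and again set $P'(M=0\mid T=u)=w(u)u$. The non-member density remains $2u$. The divergence per test score is $\operatorname{Var}(1/w)/Q^2\le\delta^2h$.

In both cases $\chi^2\le\exp(2N\delta^2h)-1$.

For (a), take $\delta=N^{-1/2}$ and $h=2\delta$. The profile of $P'$ is smooth near $1$, so it satisfies $(S_L)$ for some $L$.

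For (b), take $\delta=N^{-2/3}$ and $h=\sqrt\delta$. Then $|w-1-2hy|\le y^2$ for all $y$, so
$$
|w(u)u-1+(1-2h)y|\le2y^2 .
$$
This gives $(S_3)$ when $n\le m$. When $m<n$, the score $u$ has quantile $1-y'$ with $Qy'=\int_u^11/w$. We have $0\le y-Qy'\le y^2/2$ and $y\le(1+\delta)y'$. For large $N$, therefore,
$$
|w(u)u-1+(1-2h)Qy'|\le\tfrac52y^2\le3y'^2,
$$
which is $(S_3)$ again.

In both parts the procedure is valid under $P$ and $P'$. Also $N\delta h\le2$, so $\chi^2=O(\delta)$. Since $h\to0$, inequality (5) gives $\delta\le C(\xi+\sqrt{\xi\delta})$ for large $N$. Hence $\xi\ge c\delta$, and the claims follow because $1/m=o(\delta)$. $\square$

### A.6 Proof of Theorem 5

**(a)** We construct signed weights that sum to at most $m$. Their conditional means will be nonnegative for members and at least $\hat\theta_{\rm mem}$ for non-members.

*Step 1: the weights.* Let $q=\min(\hat\mu_0,\hat\mu_1)$, and let $D\ge0$ be the unique solution of
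$$
D+\frac{qD}{D+s}=\hat g.\tag{8}
$$
Then $D+s$ is the positive root of $t^2-(\hat g-q+s)t-qs=0$. Comparing with (3),
$$
\hat\theta_{\rm mem}=\frac{\hat\mu_0-q}{D+s}.
$$
By (8), $D$ is nondecreasing in $\hat g$ and nonincreasing in $q$. If $\hat g'\ge\hat g$ and $q'\le q$, subtracting the two versions of (8) gives
$$
0\le D'-D\le(\hat g'-\hat g)+(q-q').\tag{9}
$$
With the convention $0/0=0$, define
$$
w_j=\frac{\phi(T_{n+j})}D-\frac q{D+s}.
$$
By (8), $\sum_jw_j=m$ if $\hat g>0$, and $\sum_jw_j\le0$ if $\hat g=0$. Each $w_j$ is at least $-1/s$, so the weights are bounded.

*Step 2: averaging over a pool.* Fix the labels and a candidate $j$ with label $M\in\{0,1\}$. As the configuration $\ell$ increases, $\phi$ is unchanged and $\hat g$ rises by at most $1/m$ in total. The mean $\hat\mu_M$ falls by at most the reciprocal of the pool size, and the other class mean is fixed.

So $q$ falls by at most $s-1/m$. This includes the case $r=0$, where $q\equiv0$. By (9), $D(\ell)$ is nondecreasing and $D(1)\le D(\ell)\le D(1)+s$. Consequently,
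$$
w_j(\ell)\ge\frac{\phi(z_\ell)-q(1)}{D(1)+s}.
$$
The average of $\phi(z_\ell)$ over the pool is at least $\hat\mu_M(1)$, which has the same denominator but omits the term $\phi(z_1)\ge0$. Thus the average $\bar w_j$ of $w_j(\ell)$ satisfies
$$
\bar w_j\ge\frac{\hat\mu_M(1)-q(1)}{D(1)+s}\ge0.\tag{10}
$$
In particular, $\mathbb Ew_j\ge0$ for every member.

*Step 3: the FIR.* Let $j$ be a non-member. The numerator $(\hat\mu_0-\hat\mu_1)_+$ is nonincreasing in $\ell$ and $D$ is nondecreasing, so $\hat\theta_{\rm mem}(\ell)$ is nonincreasing. Its first value is the middle term of (10), which is at most $\bar w_j$. By Lemma A.1, conditionally on the labels,
$$
\mathrm{FIR}\le\frac\alpha m\sum_{j:M_j=0}\mathbb Ew_j\le\frac\alpha m\,\mathbb E\sum_{j=1}^mw_j\le\alpha .
$$

**(b)** Let $\mu_l=\int\phi\,dF_l$ and $g=\pi_0\mu_0+\pi_1\mu_1$, so that $g-\mu_1=\pi_0(\mu_0-\mu_1)>0$. Formula (3) is a smooth function of $(\hat\mu_0,\hat\mu_1,\hat g,s)$ near $(\mu_0,\mu_1,g,0)$, where its value is $1/\pi_0$.

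Relative to this point, each argument has bias and mean squared error $O(1/N')$. By Hoeffding's inequality, the arguments leave a fixed neighborhood of it with probability $O(e^{-cN'})$. We always have $0\le\hat\theta_{\rm mem}\le1/s\le N'+1$. Taylor's formula therefore gives
$$
|\mathbb E\hat\theta_{\rm mem}-1/\pi_0|+\mathbb E(\hat\theta_{\rm mem}-1/\pi_0)^2=O(1/N').
$$
Both bounds now follow from Lemma A.3 with $\beta=\alpha$. Its invariance assumption holds when $\phi$ is constant on the scores with quantile near $x_\alpha$.

**(c)** Apply Lemma A.4 with $w\equiv1+\delta$, $h=0$ and $\delta=\delta_0/\sqrt{r+1}$, where $\delta_0\le(1-a)/2$. Keep the test scores uniform under $P'$. Then $F_0$ is also unchanged, and only the law of the confirmed members differs. Its density ratio is
$$
\frac{1-(1+\delta)au}{1-au}\cdot\frac{1-a/2}{1-(1+\delta)a/2}=1+O(\delta),
$$
uniformly in $u$. Hence $\chi^2\le e^{Cr\delta^2}-1\le C\delta_0^2$.

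Inequality (5) becomes $\delta\le C\{\xi+\delta_0(\sqrt\xi+\delta)\}$. Choose $\delta_0$ small enough to absorb the last term. Since $\xi$ is bounded, we get $\delta\le C\sqrt\xi$, and so $\xi\ge c/(r+1)$. $\square$
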